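# A Short Proof for No-Substitution $k$-means Clustering with Optimal Center Complexity and Low Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

In no-substitution $k$-means clustering, the points of a dataset $X$ arrive in arbitrary order, and each must be accepted or rejected as a center on arrival. Bhattacharjee and Imola (2021) showed that a $9$-approximation is possible with $O(k\ln k\,\log^2 n\cdot\mathrm{Lower}_{9,k}(X))$ centers and $\tilde O(k)$ auxiliary memory. Here $\mathrm{Lower}_{9,k}(X)$ is, up to a constant, a lower bound on the number of centers needed for the worst ordering of $X$.

We give a short, self-contained proof of this result using a simpler algorithm. It splits the stream into random levels and applies one deterministic rule within each level. The analysis needs no $k$-center subroutine, no case distinction on how separated the data is, and no tail bound other than Markov's inequality. It also removes the factor $\ln k$, and the bound on the number of centers holds on every run.

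**Keywords:** $k$-means; no-substitution clustering; online algorithms; subsampling.

## 1. Introduction

The $k$-means problem asks for $k$ centers that minimize the sum of squared distances from the data points to their nearest centers. In the online no-substitution setting, the data is a stream of unknown length. A point can become a center only when it arrives, and it then remains one. The aim is to come within a constant factor of the optimal cost while selecting few centers.

Some datasets force an algorithm to select almost every point, so the number of centers must be measured against a parameter of the data. Bhattacharjee and Moshkovitz (2021) introduced such a parameter. Bhattacharjee and Imola (2021) refined it to $\mathrm{Lower}_{\alpha,k}(X)$ and matched it, up to factors of $k$ and $\log n$, with a constant approximation and little memory. Their algorithm alternates between two sampling procedures under the control of an online $k$-center algorithm. We show that a single threshold rule suffices.

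### 1.1. Summary of Our Results

Write $\mathcal L(X,S)$ for the cost of the centers $S$ on $X$, and $\mathcal L_k(X)$ for the optimal cost with $k$ centers. Let $S$ be the output of GapCluster (Algorithm 1).

**Theorem 1** *Let $k,n\ge2$. On every stream $X=(x_1,\dots,x_n)$ in $\mathbb R^d$, Algorithm 1 satisfies the following.*

1. *(Approximation Factor) With probability at least $0.95$, $\mathcal L(X,S)\le 9\mathcal L_k(X)$.*
2. *(Center Complexity) On every run, $|S|=O(k\log^2 n\cdot \mathrm{Lower}_{9,k}(X))$.*
3. *(Auxiliary Memory) On every run, it stores $O(k\log n)=\tilde O(k)$ numbers besides the centers.*

Bhattacharjee and Imola state their Theorem 1 for their algorithm OnlineCluster. We obtain all three of its guarantees in the same model, with the second strengthened, by replacing the algorithm. We do not reanalyze OnlineCluster.

The difficulty is a mismatch between $k$ and $k-1$. The parameter $\mathrm{Lower}_{9,k}$ is defined through partitions into $k-1$ parts. To select few centers, we would therefore like to reject any point whose squared distance to the current centers is small relative to their $(k-1)$-means cost. But we must compete with the $k$-means cost, which can be arbitrarily smaller. OnlineCluster detects when these two scales are far apart and switches procedures.

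Our proof rests on the following observation. *In any substream, the first point of an optimal cluster is preceded only by points of the other $k-1$ clusters.* The $(k-1)$-means cost of its predecessors is thus at most what they pay in the optimal $k$-means solution, so for this point the mismatch disappears. If the substream is sampled at a rate near $1/|C|$, the first point of the cluster $C$ is also nearly uniform in $C$. Serving that one point well then serves the whole cluster.

| Algorithm | Approximation | Centers | Auxiliary memory |
|---|---|---|---|
| Bhattacharjee and Imola (2021) | $9$ | $O(k\ln k\log^2 n\cdot\mathrm{Lower}_{9,k}(X))$, with probability $0.95$ | $\tilde O(k)$ |
| This paper | $9$ | $O(k\log^2 n\cdot\mathrm{Lower}_{9,k}(X))$, always | $\tilde O(k)$ |

Table 1: Both approximation factors hold with probability $0.95$. The auxiliary memory consists of $O(k)$ points and counters in the first row, and $O(k\log n)$ numbers in the second.

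### 1.2. Related Work

**No-substitution setting.** The closest work is Bhattacharjee and Imola (2021). From their Lemmas 13 and 15 we take the idea of turning repeated large increases in scale into a sequence that witnesses $\mathrm{Lower}_{9,k}(X)$. We use none of their lemmas. Earlier, Bhattacharjee and Moshkovitz (2021) obtained an $O(k^3)$-approximation by storing and reclustering the whole stream. Moshkovitz (2021) settled the case $k=1$, handling the unknown length by doubling. Bhattacharjee et al. (2023) apply the $k$-center approach to a related model in which centers may be deleted. The fact that a uniformly random point of a cluster is a good center is classical (Inaba et al., 1994; Arthur and Vassilvitskii, 2007).

**Online facility location and Steiner trees.** One of the procedures in OnlineCluster is the distance-based sampling of Meyerson (2001), with the doubling scheme of Liberty et al. (2016). Its analysis must show that a random threshold does not overshoot the optimal cost, which takes a ring decomposition and a concentration bound. Our threshold also grows geometrically, but it obeys a deterministic upper bound. It is computed from the greedy online Steiner tree of Imase and Waxman (1991), with the longest edges removed as in single-linkage clustering.

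**Streaming with limited memory.** Geometric levels go back to Flajolet and Martin (1985), and sampling at several rates is standard in streaming clustering (e.g., Frahling and Sohler, 2005). Keeping a point when its distance to the kept points exceeds a growing threshold is the basis of the $k$-center algorithm of Charikar et al. (1997). Our contribution is the particular threshold and the observation about first points that justifies it.

## 2. Preliminaries

Let $d(x,S)$ be the Euclidean distance from $x$ to the nearest point of $S$, with $d(x,\emptyset)=\infty$. Define
$$\mathcal L(X,S)=\sum_{x\in X}d(x,S)^2,\qquad \mathcal L_k(X)=\min_{Z\subset\mathbb R^d,\ |Z|\le k}\mathcal L(X,Z).$$
Repeated points are counted with multiplicity. The following standard identity comes from expanding the square.

**Lemma 2 (Center Shifting Lemma)** *If $A$ is a finite collection of points with mean $\mu$, then $\mathcal L(A,\{z\})=\mathcal L(A,\{\mu\})+|A|\,d(\mu,z)^2$ for every $z\in\mathbb R^d$.*

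The stream is arbitrary but fixed in advance, and probabilities refer to the algorithm's random choices. The algorithm knows $k$ but not $n$. Logarithms are to base $2$.

**Lower Bounds:** The $l$-fold diameter $\mathrm{diam}_l(A)$ is the least $D$ such that $A$ splits into at most $l$ parts of diameter at most $D$. It cannot increase when points are removed from $A$. Distinct points $y_1,\dots,y_q$ form an *$(\alpha,k)$-sequence* if
$$d(y_i,\{y_1,\dots,y_{i-1}\})>\sqrt{i\alpha}\;\mathrm{diam}_{k-1}(\{y_1,\dots,y_{i-1}\})\qquad(2\le i\le q).$$
The parameter $\mathrm{Lower}_{\alpha,k}(X)$ is the greatest length of such a sequence of points of $X$. Every $\alpha$-approximation algorithm needs $\Omega(\mathrm{Lower}_{\alpha,k}(X))$ centers on some ordering of $X$ (Bhattacharjee and Imola, 2021, Theorem 3, following Bhattacharjee and Moshkovitz, 2021). We need only the definition.

## 3. Algorithm Description

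The *gaps* of a list $Y=(y_1,\dots,y_m)$ are the distances $g_i=d(y_i,\{y_1,\dots,y_{i-1}\})$. In particular, $g_1=\infty$. Let $T(Y)$ be the sum of the squared gaps after the $k-1$ largest are deleted:
$$T(Y)=\min_{|I|\le k-1}\ \sum_{i\notin I}g_i^2 .$$
This is finite because $k\ge2$, and it is $0$ for the empty list. GapCluster appends a point to a list $Y$ when the point's squared gap would exceed $T(Y)/(8k)$.

**Algorithm 1: GapCluster$(X)$**

```
Input:  a stream x_1, x_2, ...
Output: centers S, stored in initially empty lists S[r,j]

1  for t = 1, 2, ... do
2      for r = 1, ..., 8 do
3          draw u uniformly from (0,1) and set j = ⌈log(1/u)⌉
4          if x_t is not yet selected and u ≥ 1/(50t²) then
5              if d(x_t, S[r,j])² > T(S[r,j]) / (8k) then
6                  select x_t and append it to S[r,j]
7  return all selected points
```

**Algorithm Variables.** We call $r$ the *round* and $j$ the *level* of $x_t$ in that round. All draws in line 3 are independent, and level $j\ge1$ has probability $2^{-j}$. The eight rounds serve only to amplify the success probability. The cutoff in line 4 ensures that at most $8\lceil\log(50n^2)\rceil=O(\log n)$ lists are used. Each list is created on first use.

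## 4. Proof of Theorem 1

We begin with the memory. Each selected point is appended to exactly one list, so the lists are simply the storage for $S$. For each list $Y$ we also keep $T(Y)$ and the $k-1$ largest squared gaps. When a point is appended, we record its squared gap, and if $k$ are now recorded we move the smallest into $T(Y)$. This takes $O(k)$ numbers for each of $O(\log n)$ lists, which proves part 3.

Section 4.1 bounds $T$ from both sides. The upper bound gives the approximation factor (Section 4.2), and the lower bound gives the center complexity (Section 4.3).

### 4.1. Proving Bounds on $T$

**Lemma 3** *Every list $Y$ of $m\ge1$ points satisfies*
$$\frac{\mathrm{diam}_{k-1}(Y)^2}{m}\ \le\ T(Y)\ \le\ 4\mathcal L_{k-1}(Y).$$

**Proof** For the lower bound, let $I$ attain the minimum defining $T(Y)$, so that $1\in I$. Join each $y_i$ with $i\notin I$ to its nearest predecessor. The resulting forest has $|I|\le k-1$ trees, and its squared edge lengths sum to $T(Y)$. By Cauchy–Schwarz, every path in it has length at most $\sqrt{mT(Y)}$. This bounds the diameter of each tree.

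For the upper bound, take optimal centers $Z$ for $\mathcal L_{k-1}(Y)$ and group the points by nearest center. Now let $I$ consist of the first index of each group. For $i\notin I$, let $p(i)$ be the preceding index in the same group. The triangle inequality through the common center gives
$$g_i^2\le d(y_i,y_{p(i)})^2\le 2d(y_i,Z)^2+2d(y_{p(i)},Z)^2 .$$
Since $p$ is injective, summing over $i\notin I$ gives $T(Y)\le4\mathcal L(Y,Z)$. ∎

### 4.2. Bounding the Approximation Factor

Fix a round, and let $u_t$ and $\ell_t$ be the draw and the level of $x_t$ in that round. Thus $2^{-\ell_t}\le u_t<2\cdot2^{-\ell_t}$. For a nonempty set $C$ of times, let $J_C=\max_{t\in C}\ell_t$, and let $\tau_C$ be the earliest time in $C$ with level $J_C$.

**Lemma 4** *For all $t\in C$ and $s\notin C$,*
$$\Pr[\tau_C=t]\le\frac2{|C|},\qquad \Pr[\ell_s=J_C]\le\frac1{|C|}.$$

**Proof** The minimum of $q$ independent uniform draws has mean $1/(q+1)$, where an empty minimum is $1$. If $\tau_C=t$, then $u_t<2\cdot 2^{-J_C}\le 2u_{t'}$ for all $t'\in C$. By independence,
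$$\Pr[\tau_C=t]\le 2\,\mathbb E\Big[\min_{t'\in C\setminus\{t\}}u_{t'}\Big]=\frac2{|C|}.$$
Since $\ell_s$ is independent of $J_C$, we also have $\Pr[\ell_s=J_C]=\mathbb E[2^{-J_C}]\le\mathbb E[\min_{t'\in C}u_{t'}]=1/(|C|+1)$. ∎

**Proposition 5** *With probability at least $0.95$, $\mathcal L(X,S)\le9\mathcal L_k(X)$.*

**Proof** View an optimal clustering as a partition of the times $1,\dots,n$ into at most $k$ nonempty clusters $C$, with means $\mu_C$. For $t\in C$, put $a_t=d(x_t,\mu_C)^2$, so that $\sum_t a_t=\mathcal L_k(X)$. Fix a round $r$ and define
$$B_C=\sum_{s\notin C:\ \ell_s=J_C}a_s,\qquad W=\sum_C|C|\Big(2a_{\tau_C}+\frac{B_C}{k}\Big).$$
Call the round *good* if $W\le8\mathcal L_k(X)$ and $u_t\ge1/(50t^2)$ for every $t$.

**Claim 1:** Some round is good with probability at least $0.95$.

By Lemma 4,
$$\mathbb E[W]\le\sum_C\Big(4\sum_{t\in C}a_t+\frac{\mathcal L_k(X)}k\Big)\le5\mathcal L_k(X).$$
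Markov's inequality gives $\Pr[W>8\mathcal L_k(X)]\le5/8$. (If $\mathcal L_k(X)=0$, then $W=0$.) So the round fails to be good with probability at most
$$\frac58+\sum_{t\ge1}\frac1{50t^2}<\frac58+\frac1{25}<\frac23 .$$
Whether a round is good depends only on its own draws. Hence all eight fail with probability at most $(2/3)^8<0.05$.

**Claim 2:** If round $r$ is good, then $\mathcal L(X,S)\le9\mathcal L_k(X)$.

Fix a cluster $C$, and let $Y$ be the list $S[r,J_C]$ when $x_{\tau_C}$ arrives. Its entries are earlier points of level $J_C$. By the choice of $\tau_C$, none of them belongs to $C$. The means of the other clusters, at most $k-1$ in number, therefore show that $\mathcal L_{k-1}(Y)\le B_C$.

Since the round is good, $x_{\tau_C}$ is either selected or fails the test in line 5 against $Y$. In the second case $Y$ is nonempty, and Lemma 3 gives $d(x_{\tau_C},Y)^2\le T(Y)/(8k)\le B_C/(2k)$. In both cases $d(x_{\tau_C},S)^2\le B_C/(2k)$, and so
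$$d(\mu_C,S)^2\le2d(\mu_C,x_{\tau_C})^2+2d(x_{\tau_C},S)^2\le2a_{\tau_C}+\frac{B_C}k .$$
Assign each cluster to the point of $S$ nearest its mean. By Lemma 2,
$$\mathcal L(X,S)\le\mathcal L_k(X)+\sum_C|C|\,d(\mu_C,S)^2\le\mathcal L_k(X)+W\le9\mathcal L_k(X).\qquad∎$$

### 4.3. Bounding the Center Complexity

This part of the proof is deterministic. Put $h=\lceil\log(72kn^2)\rceil$ and $b=9kh+1$.

**Proposition 6** *Every list contains at most $b\cdot\mathrm{Lower}_{9,k}(X)$ points.*

**Proof** Let the final list be $(y_1,\dots,y_m)$, with gaps $g_i$. Write $Y_i=(y_1,\dots,y_i)$ and $T_i=T(Y_i)$. Appending a point leaves the earlier gaps unchanged, so $T_i$ is nondecreasing. By line 5, $g_{i+1}^2>T_i/(8k)$.

We first show that $T_{i+9k}\ge2T_i$ whenever $i+9k\le m$. Delete at most $k-1$ of the squared gaps of $Y_{i+9k}$. Those remaining among the first $i$ sum to at least $T_i$. At least $8k$ of the last $9k$ also remain, and each exceeds $T_i/(8k)$. The total is therefore at least $2T_i$.

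Applying this $h$ times and then using Lemma 3, we obtain, for $1\le i\le m-b$,
$$g_{i+b}^2>\frac{T_{i+9kh}}{8k}\ge\frac{2^hT_i}{8k}\ge9n^2T_i\ge9n\cdot\mathrm{diam}_{k-1}(Y_i)^2 .$$

Now consider the subsequence $y_1,y_{1+b},y_{1+2b},\dots$. The terms preceding $y_{i+b}$ all lie in $Y_i$. Their distance from $y_{i+b}$ is at least $g_{i+b}>0$, and their $(k-1)$-fold diameter is at most $\mathrm{diam}_{k-1}(Y_i)$. The subsequence has at most $n$ terms, so the display shows that it is a $(9,k)$-sequence. Its length is $\lceil m/b\rceil$, and hence $m\le b\cdot\mathrm{Lower}_{9,k}(X)$. ∎

**Putting it all together:** If $k\le n$, then $b=O(k\log n)$. Summing Proposition 6 over the $O(\log n)$ lists gives $|S|=O(k\log^2n\cdot\mathrm{Lower}_{9,k}(X))$. If $k>n$, the same bound follows from $|S|\le n<k$. This proves part 2, and Proposition 5 is part 1, so Theorem 1 is proved. ∎

**Remark.** The original bound involves $\ln k$ and $\mathrm{diam}_{k-1}$, so it presupposes $k\ge2$. Algorithm 1 also works for $k=1$. In that case $T=\infty$ on nonempty lists, so each list keeps one point and $|S|=O(\log n)$. Proposition 5 still holds, because the list $Y$ in Claim 2 is empty.
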